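# A Cube-Root Noise Floor for Derivative-Free Optimization with Deterministic Noise of Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a stationary point of a smooth nonconvex function $f$ can be located when repeating an evaluation returns the same noisy value. The noise is a fixed realization of a random field with mean zero, variance at most $\sigma^2$, and arbitrary dependence between points. Let $n$ be the dimension, $L$ the Lipschitz constant of $\nabla f$, and $D$ the initial optimality gap. We give a trust region algorithm that adds noise of its own and, with any prescribed probability, reaches a gradient norm of order $(n^2\sigma^2L^3D)^{1/6}$. For $n\ge26$ and $\sigma\le D/n$, no method improves this worst-case guarantee by more than a factor $O((\log n)^{1/6})$, even if it is given the entire noisy function. In these dimensions the noise floor therefore scales as $\sigma^{1/3}$, in contrast to $\sigma^{1/2}$ for bounded noise. When the Hessian is also Lipschitz, we show that randomization is necessary for reaching second-order points with a dimension-independent exponent of $\sigma$.

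## 1 Introduction

We consider the unconstrained minimization of $f:\mathbb R^n\to\mathbb R$ from the values

$$\bar f(x)=f(x)+\xi(x),\qquad \mathbb E\,\xi(x)=0,\quad \mathbb E\,\xi(x)^2\le\sigma^2\quad\text{for every }x. \tag{1}$$

The field $\xi$ is drawn once, before the optimization begins, so the noise is deterministic from the optimizer's point of view. An unbiased simulation with bounded variance has this form when its seed is fixed, as does a sample average over a fixed set of scenarios.

Larson and Billups [15] designed a trust region method that avoids repeated sampling, in part so that it would apply to deterministic noise. Their analysis covers only independent noise. They also point out the obstacle to reusing noisy values: a minimization method is attracted to places where the noise is negative. Related stochastic trust region analyses [5, 9, 19] likewise rely on fresh samples.

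The theory of deterministic noise usually assumes a uniform bound $|\xi|\le\sigma$. Gradient norms of order $\sqrt{L\sigma}$ are then attainable, up to factors depending on the dimension [4, 6], and Jin et al. [14] give sharp second-order results. However, the noise level estimated in practice is a standard deviation [16]. A bound on it controls the error at a prescribed point but says little about a point that the optimizer selects.

We determine what can be achieved under (1) alone. Define

$$\varepsilon_*=(n^2\sigma^2L^3D)^{1/6}. \tag{2}$$

For $n\ge26$ and $0<\sigma\le D/n$, the smallest gradient norm $\varepsilon_{\rm floor}$ that can be guaranteed with probability $2/3$ satisfies

$$c\,(\log n)^{-1/6}\,\varepsilon_*\le\varepsilon_{\rm floor}\le C\varepsilon_*, \tag{3}$$

with absolute constants. The upper bound holds in every dimension. It is attained by a trust region method that uses $O(nLD/\varepsilon_*^2)$ evaluations, the usual order for such methods without noise. The lower bound allows unlimited evaluations. The presence of $D$ shows that the floor is not a local quantity: a longer descent gives the noise more opportunities to mislead.

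We also consider second-order points of functions with Lipschitz Hessian. In each fixed dimension, a randomized method reaches accuracy $O(\sigma^{2/9})$, whereas no deterministic method guarantees better than $\sigma^{4/(n+4)}$, up to a logarithm.

Several ingredients have precedents. The framework of our algorithm, its rotated sample sets, and the use of the ratio of gradient norm to radius come from [15]. Adding noise to make data reusable is the central idea of adaptive data analysis [11, 12, 18]. The Poincaré inequality is applied to random differences in [2].

The closest lower bounds are those of Zhou et al. [20] and Ou et al. [17], who use nested random channels to bound the number of exact queries needed in fixed dimension. We use the same type of geometry, and we couple paths at a random breakpoint as in [1, 17]. Those query bounds give nothing when the whole function is available. Here the coupled paths themselves form the noise, and a correlated first step produces the factor $n^2$ in (2). Our second-order argument is related to work on pseudo-determinism [13] and to topological lower bounds for replicability [7].

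Section 2 gives definitions and a reduction from deterministic to independent noise. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 treats second-order points. Two technical proofs follow the conclusion in an appendix.

We write $\|\cdot\|$ for the Euclidean norm, $B(x;\Delta)$ for a closed ball, and $a_+=\max\{a,0\}$. Logarithms are natural. The positive constants $c$ and $C$ may change between occurrences and are absolute unless a dependence is indicated.

## 2 Background

### 2.1 The noise floor

**Assumption 1.** *The field $\xi(x,\omega)$ is jointly measurable and satisfies (1) for a known $\sigma>0$.*

**Assumption 2.** *The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le D$.*

**Definition 1.** *A* rule *maps the entire function $\bar f$ and an independent random seed to a point $\hat x$. Its output must be measurable whenever $\bar f$ is jointly measurable. The* noise floor *$\varepsilon_{\rm floor}(n,\sigma,L,D)$ is the infimum of those $\varepsilon$ for which some rule satisfies $\mathbb P[\|\nabla f(\hat x)\|\le\varepsilon]\ge2/3$ whenever Assumptions 1–2 hold.*

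The next observation lets us postpone the mean-zero requirement when constructing examples.

**Lemma 1.** *Let $p\in(0,1)$, and let $\xi_0$ be jointly measurable with $\mathbb E\,\xi_0(x)^2\le p\sigma^2$ for all $x$. Some field $\xi$ satisfying Assumption 1 equals $\xi_0$ on an independent event of probability $1-p$.*

*Proof.* On the complementary event, set $\xi=-(1-p)\xi_0/p$. The mean is zero, and the second moment is $(1-p)\,\mathbb E\,\xi_0(x)^2/p$. □

We use the chain rule for the relative entropy $\mathrm{KL}$ and Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$. We also use two standard facts about a uniform unit vector $w\in\mathbb R^d$, $d\ge2$. The Poincaré inequality states that $\operatorname{Var}r(w)\le\mathbb E\|\nabla r(w)\|^2/(d-1)$ for continuously differentiable $r$. For $\|y\|\le1$ and $s\ge0$, the cap bound [3] states that

$$\mathbb P[\langle y,w\rangle\ge s]\le e^{-ds^2/2}. \tag{4}$$

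### 2.2 Dithering

A *dithered value* at $x$ with level $\lambda>0$ is $\bar f(x)+\lambda Z$, where $Z$ is a fresh standard normal variable.

**Lemma 2.** *Let Assumption 1 hold. Suppose that a procedure observes only dithered values, at adaptively chosen points $x_i$ and levels $\lambda_i$, and that every run satisfies $\sum_i\sigma^2/\lambda_i^2\le\delta^2$. Let $\mathbb P$ be the law of its seed and observations, and let $\mathbb P_0$ be their law when $\xi$ is replaced by zero. Then the total variation distance between $\mathbb P$ and $\mathbb P_0$ is at most $\delta/2$.*

*Proof.* Let $\mathbb P_\omega$ be the law for a fixed realization of the noise. The chain rule, applied to finitely many steps and passed to the limit, gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\omega)=\mathbb E_0\sum_i\frac{\xi(x_i,\omega)^2}{2\lambda_i^2}.$$

Under $\mathbb P_0$, the points and levels do not depend on $\omega$. By Fubini's theorem, the average of this expression over $\omega$ is at most $\delta^2/2$. Since $\mathbb P$ is the average of the $\mathbb P_\omega$, the inequalities of Pinsker and Jensen give the result. □

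## 3 Algorithm

The algorithm has parameters $\mu,\Delta_0>0$ and a failure probability $\delta\in(0,1)$. Iteration $k$ uses $2n+2$ dithered values with level $\lambda_k=\mu\Delta_k^2/(32\sqrt n)$. Its contribution to the sum in Lemma 2 is

$$\pi_k=\frac{A}{\Delta_k^4},\qquad A=\frac{2048\,n(n+1)\sigma^2}{\mu^2}.$$

Small radii are expensive, and the algorithm stops when it cannot afford another iteration.

**Algorithm 1: Trust region algorithm with dithering.**

Set $x^0=0$ and draw a budget $\Pi$ uniformly from $(0,\delta^2)$. For $k=0,1,\dots$:

1. If $\pi_0+\dots+\pi_k>\Pi$, return $\hat x=x^k$.
2. Draw a uniformly random orthonormal basis $q_1,\dots,q_n$. Obtain dithered values $F_i^\pm$ at $x^k\pm\Delta_kq_i$, and set
$$g^k=\sum_{i=1}^n\frac{F_i^+-F_i^-}{2\Delta_k}\,q_i,\qquad s^k=-\Delta_k\frac{g^k}{\|g^k\|}.$$
3. Obtain dithered values $F_k^0$ at $x^k$ and $F_k^s$ at $x^k+s^k$. Set $\rho_k=(F_k^0-F_k^s)/(\Delta_k\|g^k\|)$.
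4. If $\|g^k\|\ge2\mu\Delta_k$ and $\rho_k\ge1/2$, call the iteration *successful* and set $x^{k+1}=x^k+s^k$, $\Delta_{k+1}=2\Delta_k$. Otherwise set $x^{k+1}=x^k$, $\Delta_{k+1}=\Delta_k/2$.

The vector $g^k$ is the gradient of the linear regression model on the $2n$ sample points, and it is almost surely nonzero. A stored value of $\bar f$ can be reused with a fresh dither, so no point needs to be evaluated twice.

## 4 Convergence Analysis

We first study the *reference run*, in which $\xi=0$ and Step 1 is omitted. Its expectation is denoted by $\mathbb E_0$. The argument has three parts.

- Lemma 3 bounds the sum of the squared radii.
- Lemma 4 bounds the gradients, weighted by the cost of each iteration.
- Theorem 1 transfers these bounds to the actual run.

**Lemma 3.** *Under Assumption 2, $\mathbb E_0\sum_k\Delta_k^2\le S:=16D/\mu+3\Delta_0^2$.*

*Proof.* Write

$$F_k^0-F_k^s=f(x^k)-f(x^k+s^k)+\mu\Delta_k^2Z_k.$$

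Given the past and $s^k$, the variable $Z_k$ is centered normal with variance at most $1/512$. Let $\Phi_k=f(x^k)+\mu\Delta_k^2/6$.

A successful iteration has $F_k^0-F_k^s\ge\mu\Delta_k^2$, so $\Phi_{k+1}-\Phi_k\le\mu\Delta_k^2(Z_k-1/2)$. Any other iteration has $\Phi_{k+1}-\Phi_k=-\mu\Delta_k^2/8$. In both cases the change is at most $\mu\Delta_k^2(|Z_k|-1/8)$, whose conditional mean is at most $-\mu\Delta_k^2/16$. Summing and using $\Phi_k\ge\inf f$ proves the claim. □

**Lemma 4.** *Let $\Lambda=L+\mu$ and $V_k=\|\nabla f(x^k)\|^6/\Delta_k^4$. Under Assumption 2,*

$$\mathbb E_0\sum_kV_k\le2V_0+32(101\Lambda)^6S.$$

*Proof.* Condition on the iterations before $k$ and drop the index. The function

$$r(q)=\frac{f(x+\Delta q)-f(x-\Delta q)}{2\Delta}-\langle\nabla f(x),q\rangle$$

is odd and satisfies $\|\nabla r\|\le L\Delta$ on the unit ball. Hence $\sum_i\mathbb E_0\,r(q_i)^2\le2L^2\Delta^2$, by the Poincaré inequality if $n\ge2$ and directly if $n=1$. The dither adds $\mu^2\Delta^2/2048$, so

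$$\mathbb E_0\|g-\nabla f(x)\|^2\le2\Lambda^2\Delta^2.$$

Suppose that $\|\nabla f(x)\|\ge100\Lambda\Delta$. Except with probability $1/200+1/512<0.01$, we have $\|g-\nabla f(x)\|\le\|\nabla f(x)\|/5$ and $|Z|\le1$. In that event $\|g\|\ge80\Lambda\Delta$ and $\|g-\nabla f(x)\|\le\|g\|/4$. Thus

$$F^0-F^s\ge\tfrac34\Delta\|g\|-\tfrac12L\Delta^2-\mu\Delta^2\ge\tfrac12\Delta\|g\|,$$

and the iteration succeeds. A success multiplies $V$ by at most $1.01^6/16<0.07$, and a failure multiplies it by $16$. The conditional mean of $V_{k+1}$ is therefore at most $V_k/2$.

If instead $\|\nabla f(x)\|<100\Lambda\Delta$, then $V_{k+1}\le16(101\Lambda)^6\Delta^2$ for either outcome. Consequently,

$$\mathbb E_0V_{k+1}\le\tfrac12\mathbb E_0V_k+16(101\Lambda)^6\,\mathbb E_0\Delta_k^2.$$

Sum over $k$ and apply Lemma 3. □

**Theorem 1.** *Let Assumptions 1–2 hold, and take $\mu=L$ and $\Delta_0=\sqrt{D/L}$. With probability at least $1-\delta$, Algorithm 1 stops after at most $CnLD/\varepsilon_*^2$ evaluations and returns a point with*

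$$\|\nabla f(\hat x)\|\le C\delta^{-1/2}\varepsilon_*.$$

*For any other $\mu,\Delta_0>0$, the same statement holds with $C$ depending on $\mu/L$ and $\Delta_0^2L/D$.*

*Proof.* Let $k_*$ be the index at which Step 1 would stop the reference run. It is finite almost surely because $\Delta_k\to0$. The budget is independent of that run, so the conditional probability of $k_*=k$ is at most $\pi_k/\delta^2$. Since $\|\nabla f(0)\|^2\le2LD$, Lemma 4 gives

$$\mathbb E_0\|\nabla f(x^{k_*})\|^6\le\frac A{\delta^2}\,\mathbb E_0\sum_kV_k\le\frac{C\varepsilon_*^6}{\delta^2}.$$

By Markov's inequality, the gradient bound fails with probability at most $\delta/4$.

Outside another event of probability $\delta/4$, we have $\sum_k\Delta_k^2\le4S/\delta$. Hölder's inequality then yields

$$k_*\le\Big(\sum_{k<k_*}\Delta_k^2\Big)^{2/3}\Big(\sum_{k<k_*}\Delta_k^{-4}\Big)^{1/3}\le\Big(\frac{4S}\delta\Big)^{2/3}\Big(\frac{\delta^2}A\Big)^{1/3}\le\frac{CLD}{\varepsilon_*^2}.$$

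Step 1 enforces the hypothesis of Lemma 2. Passing to the actual noise therefore adds at most $\delta/2$ to the failure probability. □

When the noise decorrelates, sampling at distinct points improves the guarantee, as anticipated in [15].

**Corollary 1.** *Let Assumptions 1–2 hold, and suppose that $\mathbb E\,\xi(x)\xi(y)=0$ whenever $\|x-y\|>\ell$. Let $0<\ell\le h\le\sqrt{D/L}$, and let $p\le(h/\ell)^n$ be a positive integer. Using averages over $p$ distinct points, Algorithm 1 reaches $\|\nabla f(\hat x)\|\le Lh+C\delta^{-1/2}p^{-1/6}\varepsilon_*$ with probability at least $1-\delta$.*

*Proof.* A volume comparison gives points $y^1,\dots,y^p\in B(0;h)$ at mutual distances greater than $\ell$. Apply Theorem 1 to $p^{-1}\sum_i\bar f(x+y^i)$. Its noise has variance at most $\sigma^2/p$. Its mean satisfies Assumption 2 with gap $3D$ and has gradient within $Lh$ of $\nabla f$. □

## 5 Lower Bound

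We construct a function whose gradient is small only near the exit of a long channel. The noise adds false continuations, which leave the true channel at a random place and cannot be distinguished from it.

### 5.1 Hard functions

Write $x=(t,y)\in\mathbb R\times\mathbb R^m$, where $m=n-1\ge25$, and call $t$ time. Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Define

$$\phi(y)=\chi(2-2\|y\|),\qquad\phi_{c,r}(y)=\phi\big((y-c)/r\big).$$

We call a nonnegative multiple of $\phi_{c,r}$ a *well*. It is constant on $B(c;r/2)$ and vanishes outside $B(c;r)$.

Set $r_0=2^{32}$, $r_j=r_{j-1}^{5/4}$, and $\tau_1=3r_1$. For $j\ge2$, set

$$b_j=\Big\lceil\frac{r_{j-2}^2}{\tau_{j-1}+2r_j}\Big\rceil,\qquad\tau_j=r_j+b_j(\tau_{j-1}+2r_j).$$

Then $r_{j-1}\le r_j/256$, and induction gives

$$r_{j-2}^2\le\tau_j\le2r_{j-2}^2\qquad(j\ge2). \tag{5}$$

A *channel of level $j$* is a random function $W$ on $[0,\tau_j]\times\mathbb R^m$, together with an *exit* $z\in B(0;r_j/4)$. Its depth at time $t$ is $d(t)=r_j+2t$. It is assembled from channels of level $j-1$ and from phases of duration $r_j$. In a phase beginning at $t_0$, write $s=\chi((t-t_0)/r_j)$. A *glide* from $(c,r)$ to $(c',r')$ is the phase

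$$W=d(t)\,\phi_{(1-s)c+sc',\;(1-s)r+sr'}.$$

Every channel begins with a glide from $(0,r_j)$ to $(0,r_{j-1})$.

A channel of level 1 is called a *leaf*. For a leaf, draw $u$ uniformly from the unit sphere and $v$ uniformly from $B(0;r_1/64)$. Two further glides, both at radius $r_0$, move the center first to $r_1u/8$ and then to the exit $z=r_1u/8+v$.

For $j\ge2$, let $c_1=0$ and draw $c_2,\dots,c_{b_j+1}$ uniformly from $B(0;r_j/64)$. All draws are independent. The first glide is followed by $b_j$ *stages*. If stage $i$ begins at $t_i$, put $H=d(t_i)-r_{j-1}$. The stage has three parts.

- **(a)** Run an independent channel $W_i$ of level $j-1$, with exit $z_i$, inside a fixed well:
$$W=H\phi_{c_i,r_{j-1}}+W_i(t-t_i,\,y-c_i).$$
- **(b)** In one phase, transfer the depth of the fixed well to that exit:
$$W=(1-s)H\phi_{c_i,r_{j-1}}+\big(d(t)-(1-s)H\big)\phi_{c_i+z_i,\,r_{j-2}}.$$
- **(c)** Glide from $(c_i+z_i,r_{j-2})$ to $(c_{i+1},r_{j-1})$.

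The exit is the last center reached.

The number of leaves is $T_j=b_2\cdots b_j\le\tau_j$, with $T_1=1$. We have

$$\frac{\tau_j}{T_j}\le\frac{\tau_{j-1}}{T_{j-1}}\Big(1+\frac{3r_j}{\tau_{j-1}}\Big),\qquad\frac{r_j}{\tau_{j-1}}\le r_{j-3}^{-3/64}\quad(j\ge3).$$

The last quantities are summable, so $T_j\ge c\tau_j$.

At the top level $J\ge2$, we allow any number of stages between $1$ and $b_J$. Let $W$ be this channel, with duration $\tau$, exit $z$, and $T$ leaves. The same estimate gives $c\tau\le T\le\tau$. The available durations form an unbounded increasing sequence with consecutive ratios at most $4$.

Put $r=r_J$. Let $\Psi(y)$ be the radial function with $\Psi(0)=0$ and radial derivative $\min\{1,(\|y\|-r/2)_+\}$. Define

$$F(t,y)=\Psi(y)+\begin{cases}-t-r\phi_{0,r}+(1-\phi_{0,r})\big((1+t)_+^2-1\big),&t<0,\\ t-W(t,y),&0\le t\le\tau,\\ t-\big(d(\tau)+1-(1+\tau-t)_+^2\big)\phi_{z,r_{J-1}},&t>\tau.\end{cases}$$

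The following properties are verified in the appendix.

**Proposition 1.** *For every realization, $\nabla F$ is $C$-Lipschitz, $F(0)-\inf F\le2\tau$, and $\|\nabla F(t,y)\|\ge c$ whenever $y\notin B(z;r_{J-1})$. The constants do not depend on $m$ or $\tau$.*

### 5.2 Construction of the noise

We couple $N$ copies $F^1,\dots,F^N$ of $F$. Choose a leaf $\ell$ uniformly. Each random draw in the construction determines the target of a glide. Call the draw *old* if that glide ends no later than the start of $\ell$, and *new* otherwise.

The copies share all old draws. Their new draws are independent, except for the direction $u$ of leaf $\ell$. For this direction, set

$$u^k=\sqrt{1-\eta^2}\,u^0+\eta w^k,\qquad\eta^2=\min\Big\{\frac18,\ \frac{10^4\log m}m\Big\}.$$

Here $u^0$ is a uniform unit vector and, given $u^0$, the $w^k$ are independent uniform unit vectors orthogonal to it.

Define $G=\min_kF^k$, with one exception. During the last two glides of leaf $\ell$, take the minimum only over those $k$ that maximize $|\langle y,u^k\rangle|$, where $y$ is measured from the starting center of that leaf.

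The copies are exchangeable, and permuting them leaves $G$ unchanged. Each copy has the original law even when conditioned on $\ell$. Thus $\ell$ is independent of the collection $\mathcal V$ of draws defining $F^1$.

**Lemma 5.** *For every value of $\mathcal V$ and every $(t,y)$,*

$$\mathbb E\big[(G-F^1)^2(t,y)\mid\mathcal V\big]\le\frac{CN\log m}{m^2\,T}.$$

*Proof.* The copies agree until leaf $\ell$ begins. Suppose that $t\le\tau$ is a later time, and let $j$ be the lowest level of a channel containing both $\ell$ and $t$. At most one channel of each level contains $t$, so a given $j$ occurs with probability at most $T_j/T$.

The position of this channel and the wells enclosing it depend only on old draws. Hence $F^1-F^k=W^k-W^1$, where $W^k$ now denotes the $k$th copy of this channel. We use its local coordinates and condition on $\ell$.

*Case $j\ge2$.* Here $(G-F^1)^2\le\sum_{k\ge2}(W^k-W^1)_+^2$, and $0\le W^k\le3\tau_j$. We claim that

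$$\mathbb P[W^k(t,y)>W^1(t,y)]\le p_j:=\big(128\,r_{j-2}^{-1/4}\big)^m. \tag{6}$$

Let $\ell$ belong to stage $i$. There are three possibilities.

- Time $t$ lies in part (b) of stage $i$. The outer wells agree, so $y$ must lie in the inner well of copy $k$. Its radius is $r_{j-2}$, and its center has a new summand uniform in $B(0;r_{j-1}/64)$.
- Time $t$ lies in part (a) or (b) of a later stage. Then $W^k$ is supported in a ball of radius $r_{j-1}$ whose center is new and uniform in $B(0;r_j/64)$.
- Time $t$ lies in part (c) of stage $i$ or of a later stage. The radius is at most $2\max\{(1-s)r_{j-2},\,sr_{j-1}\}$. The center has independent new summands, uniform in balls of radii $(1-s)r_{j-1}/64$ and $sr_j/64$. Use the summand corresponding to the larger term in the maximum.

In each case a ratio of volumes gives (6). By (5) and $m\ge25$, all levels $j\ge2$ together contribute at most

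$$\frac{CN}T\sum_{j\ge2}r_{j-2}^6\,p_j\le\frac{CN\,2^{-m}}T\sum_{j\ge2}r_{j-2}^{-1/4}\le\frac{CN\,2^{-m}}T. \tag{7}$$

*Case $j=1$.* The functions $W^k$ are bounded by an absolute constant and vanish for $\|y\|\ge r_1$. It suffices to bound the conditional second moment by $CN\log m/m^2$ when $\|y\|\le r_1$. This is immediate if $\eta^2=1/8$, because $m$ is then bounded. Assume that $\eta^2<1/8$.

By rotation invariance, $u^k=u^1\cos\theta+w\sin\theta$, where $\theta$ is independent of $u^1$ and $w$ is conditionally uniform among unit vectors orthogonal to $u^1$. Moreover,

$$1-\cos\theta=\eta^2\big(1-\langle w^1,w^k\rangle\big)\le2\eta^2.$$

Set $a_k=\langle y,u^k\rangle$ and $e_k=\langle y,w\rangle\sin\theta$. Then $a_k=a_1\cos\theta+e_k$ and $\mathbb E\,e_k^2\le C\eta^2/m$. If $k$ is eligible in the definition of $G$, then $|a_k|\ge|a_1|$, and therefore

$$(1-\cos\theta)|a_1|\le|e_k|,\qquad|a_k-a_1|\le2|e_k|. \tag{8}$$

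The copies agree during the first glide. During the second, their centers $sr_1u^k/8$ have equal norms. Since $\phi(y)$ is a Lipschitz function of $\|y\|^2$, we get $|W^k-W^1|\le C|a_k-a_1|$. By (8), the second moment of $G-F^1$ is at most $CN\eta^2/m$, as required.

During the third glide, every $y$ in the support of any $W^k$ satisfies

$$a_1\ge\tfrac34\cdot\frac{r_1}8-\frac{r_1}{64}-r_0\ge\frac{r_1}{16}.$$

Thus $G=F^1$ if $a_1<r_1/16$. Suppose that $a_1\ge r_1/16$. By (4), $1-\cos\theta\ge\eta^2/2$ except with probability $e^{-(m-1)/8}$. Outside that event, (8) shows that $k\ge2$ is eligible only if

$$|\langle y,w\rangle|\ge\frac{r_1}{16}\tan\frac\theta2\ge\frac{\eta r_1}{32}.$$

By (4), this has probability at most $2e^{-(m-1)\eta^2/2048}\le2m^{-4}$. The required bound follows. Level 1 therefore contributes at most $CN\log m/(m^2T)$.

Finally, let $t>\tau$. The exit of each copy $k\ge2$ is new, so its well contains $y$ with probability at most $p_J$. Both the depth of that well and $T$ are at most $Cr_{J-2}^2$. The second moment is again bounded by (7). □

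**Theorem 2.** *For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $n\ge26$ and $0<\sigma\le D/n$. For every rule there are $f$ and $\xi$ satisfying Assumptions 1–2 such that*

$$\mathbb P\big[\|\nabla f(\hat x)\|\ge c_\delta(\log n)^{-1/6}\varepsilon_*\big]\ge1-\delta.$$

*Proof.* Let $C_1$ be the Lipschitz constant in Proposition 1. Put $a=D/(2\tau)$ and $\beta^2=aC_1/L$. Then $f(x)=aF^1(x/\beta)$ satisfies Assumption 2. Apply the rule to $aG(x/\beta)$, and write its output as $\beta(\hat t,\hat y)$.

Take $N=\lceil4/\delta\rceil$. The exits $z^k$ are independent and uniform in $B(0;r_J/64)$. If $\tau$ exceeds a constant depending only on $\delta$, the balls $B(z^k;r_{J-1})$ are disjoint with probability at least $1-\delta/4$. Exchangeability gives

$$\mathbb P[\hat y\in B(z^1;r_{J-1})]\le1/N+\delta/4\le\delta/2.$$

Fix a value of $\mathcal V$ for which the conditional probability is at most $\delta/2$. This fixes $f$. By Proposition 1, $\|\nabla f(\hat x)\|\ge c\sqrt{LD/\tau}$ with probability at least $1-\delta/2$.

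By Lemma 5, the field $\xi_0(x)=a(G-F^1)(x/\beta)$ satisfies

$$\mathbb E\,\xi_0(x)^2\le\frac{CND^2\log n}{n^2\tau^3}.$$

Choose the smallest available $\tau\ge C_\delta\big(D^2\log n/(n^2\sigma^2)\big)^{1/3}$, with $C_\delta$ large. Since $\sigma\le D/n$, this $\tau$ meets the earlier size requirement and exceeds its lower bound by a factor of at most $4$. The second moment is then at most $\delta\sigma^2/2$. Lemma 1 with $p=\delta/2$ completes the proof. □

Theorems 1 and 2 prove (3).

## 6 Second-Order Points

In this section $n$ is fixed, and constants may depend on it. We require Assumption 2 with $L=D=1$ and a $1$-Lipschitz Hessian. As in [10], we measure accuracy by

$$\gamma(x)=\max\{\|\nabla f(x)\|,\ -\lambda_{\min}(\nabla^2f(x))\}.$$

The lower bound rests on the following result, proved in the appendix. Think of $u_a=1$ as marking an unacceptable answer $a$. The result says that every deterministic selection can be misled by a perturbation that is small in mean square at each coordinate.

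**Proposition 2.** *Fix $\alpha\in(0,1)$, let $M$ be sufficiently large, and set $\mathcal U=\{u\in[0,1]^M:\sum_au_a\le\alpha M\}$. For every map $\mathcal A:\mathcal U\to\{1,\dots,M\}$, there are $u\in\mathcal U$ and a finitely supported random $U\in\mathcal U$ such that $u_{\mathcal A(U)}=1$ always and*

$$\max_a\mathbb E(U_a-u_a)^2\le C_\alpha M^{-1/2}\log M.$$

**Theorem 3.** *For this function class, noise satisfying Assumption 1, and sufficiently small $\sigma$, the following hold.*

1. *A randomized algorithm guarantees $\gamma(\hat x)\le C\sigma^{2/9}$ with probability at least $2/3$.*
2. *For every rule without a random seed, there is an instance on which, with probability at least $9/10$,*
$$\gamma(\hat x)\ge c\big(\sigma^2/\log(1/\sigma)\big)^{2/(n+4)}.$$

*In particular, randomization improves the exponent for every $n\ge15$.*

*Proof.* For part 1, fix a set $Y\subset B(0;1)$ poised for quadratic interpolation and a radius $h\le1$. Start at $x^0=0$. At iteration $k$, interpolate dithered values of level $h^3$ on $x^k+hY$, and move to a minimizer of the model on $B(x^k;h)$. Run $K=\lceil h^{-3}\rceil$ iterations and return $x^k$ for a uniform $k<K$.

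When $\xi=0$, Taylor's theorem and the Lagrange formula bound the expected maximum model error on each ball by $Ch^3$. Let $\omega(x)=f(x)-\min_{B(x;h)}f$. Telescoping gives $\mathbb E_0\,\omega(\hat x)\le1/K+Ch^3\le Ch^3$. Also,

$$\omega(x)\ge h\|\nabla f(x)\|-h^2/2,\qquad\omega(x)\ge-\lambda_{\min}(\nabla^2f(x))\,h^2/2-h^3/6.$$

Hence $\gamma(\hat x)\le Ch$ with probability at least $5/6$. Taking $h$ to be a large multiple of $\sigma^{2/9}$ gives $K|Y|\sigma^2/h^6\le1/9$, and Lemma 2 applies with $\delta=1/3$.

For part 2, divide the torus $\mathbb R^n/\mathbb Z^n$ into $M=h^{-n}$ cubes of side $h$, where $1/h$ is a large integer. Choose smooth periodic functions $0\le\psi_a\le1$, with third derivatives bounded by $Ch^{-3}$, that equal $1$ on cube $a$ and are supported inside the concentric cube of side $3h$. Take $\alpha=3^{-n}/2$. For $u\in\mathcal U$, the function $\psi_u=\sum_au_a\psi_a$ is at most $3^n$ and has mean $\bar\psi_u\le1/2$.

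With $P_t$ the heat semigroup, define

$$f_u=c_0h\int_0^\infty(P_t\psi_u-\bar\psi_u)\,dt.$$

The third derivatives of $P_t\psi_u$ are bounded by $C\min\{h^{-3},t^{-3/2}\}$, so those of $f_u$ are bounded by $Cc_0$. Since $f_u$ is periodic with mean zero, the same bound holds for $f_u$ and its lower derivatives. Thus $f_u$ belongs to our class for small $c_0$.

We have $\operatorname{tr}\nabla^2f_u=-c_0h(\psi_u-\bar\psi_u)$. It follows that $\gamma\ge c_0h/(2n)$ on every cube with $u_a=1$.

Let $\mathcal A(u)$ index the cube containing the rule's output on $f_u$, modulo $\mathbb Z^n$. Take $u$ and $U$ from Proposition 2, and set $f=f_u$ and $\xi_0=f_U-f_u$. The output on $f+\xi_0$ always has $\gamma\ge c_0h/(2n)$.

The field $\xi_0$ is $c_0h$ times the convolution of $\psi_U-\psi_u$ with the Green function of the torus, which is integrable. Minkowski's inequality gives $\mathbb E\,\xi_0(x)^2\le Ch^{2+n/2}\log(1/h)$. Choose the largest admissible $h$ for which this bound is at most $\sigma^2/10$, and apply Lemma 1. □

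## 7 Conclusion

A variance bound is enough for a trust region method to handle deterministic noise, provided that the method dithers its function values and limits its use of small radii. For $n\ge26$ and $\sigma\le D/n$, the resulting accuracy is optimal in $\sigma$, $L$, and $D$, and it is optimal in $n$ up to $(\log n)^{1/6}$.

These are worst-case results. The noise in Theorem 2 takes large values with small probability, and bounded noise admits a lower floor. We have neither optimized the constants nor tested the algorithm numerically. Our arguments do not determine the floor for $n<26$ or under higher moment bounds, nor whether randomization is necessary for the first-order rate.

## Appendix

*Proof of Proposition 1.* We have $0\le\chi'\le3/2$, $|\chi''|\le6$, and $\chi'\ge\min\{\chi,1-\chi\}$. Hence $\nabla\phi$ is Lipschitz with a constant independent of $m$, and

$$\|\nabla\phi\|\ge2\min\{\phi,1-\phi\}. \tag{9}$$

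By induction, a channel of level $j$ satisfies $0\le W\le d(t)\le3\tau_j$ and is supported in $\|y\|\le r_j$. After its first glide, it is supported in $\|y\|\le r_j/2$. Consecutive parts agree to first order because $\chi'(0)=\chi'(1)=0$ and all depth functions have derivative $2$.

*Smoothness.* In a glide, the center and radius have speeds at most $3/2$ and accelerations at most $6/r_j$. If $R\le r_j$ is the current radius, the Hessian of $W$ has norm at most $C(d/R^2+1/R)$. For $j\ge2$ this is bounded by (5), since $R\ge r_{j-2}$. For $j=1$, all the scales are absolute constants.

In part (b), write $\rho=r_{j-2}$ and $a=H\dot s$. Both depths are at most $6\rho^2$, and

$$0\le a\le9\rho^{7/16},\qquad|H\ddot s|\le36\rho^2/r_j^2.$$

The Hessian is again bounded.

In part (a), the fixed well has bounded Hessian. Its nonconstant region meets the support of $W_i$ only during the first glide of $W_i$. The bounds therefore do not accumulate across levels.

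*Gradient bound.* We prove by induction that $\Phi=t-W+\Theta(y)$ satisfies $\|\nabla\Phi\|\ge c$ for every continuously differentiable radial $\Theta$ that is nondecreasing in $\|y\|$ and constant on $B(0;r_j/2)$.

In a glide, let $\varphi\in[0,1]$ be the value of the moving profile. Since $d\ge R$, inequality (9) and the speed bounds give

$$\|\nabla_yW\|\ge2\min\{\varphi,1-\varphi\},\qquad|\partial_t\Phi-(1-2\varphi)|\le3\|\nabla_yW\|.$$

Also $\|\nabla_y\Phi\|\ge\|\nabla_yW\|$. Indeed, $\nabla\Theta$ and $-\nabla_yW$ both point radially outward in the first glide, and $\Theta$ is constant on the support of $W$ in later glides. Therefore

$$1=|1-2\varphi|+2\min\{\varphi,1-\varphi\}\le|\partial_t\Phi|+4\|\nabla_y\Phi\|.$$

In part (a), $\partial_t\Phi=1$ outside $B(c_i;r_{j-1})$. Inside that ball $\Theta$ is constant, and the induction hypothesis applies with the radial function $-H\phi_{0,r_{j-1}}$.

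In part (b), let $\varphi$ be the value of the inner profile. If $\varphi=0$, then $\partial_t\Phi\ge1$. Otherwise the outer profile equals $1$, and

$$\partial_t\Phi=-1+(2+a)(1-\varphi).$$

This has absolute value at least $1/2$ if $\varphi\le1/4$ or $1-\varphi\le1/(2(2+a))$. In the remaining case, (9) and the lower bound $\tau_{j-1}$ on the inner depth give

$$\|\nabla_y\Phi\|\ge\frac{\tau_{j-1}}{\rho(2+a)}.$$

For $j\ge3$ we have $\tau_{j-1}\ge\rho^{8/5}$, so this is at least $1/11$. For $j=2$ it is at least an absolute constant. This completes the induction, which also covers a top level with fewer stages.

*The two ends.* The formulas for $F$ agree to first order at $t=0$ and $t=\tau$, and the outer two have bounded Hessians. For $t>\tau$, we have $\partial_tF=1$ outside $B(z;r_{J-1})$.

For $t<0$, we have $\partial_tF\le-1/2$ where $\phi_{0,r}\ge3/4$. Elsewhere $\|y\|\ge r/2+r/12$, and the radial derivative of $F$ is at least $1$.

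Finally, $F(0)=-r$ and $F\ge-r-\tau-1$. □

*Proof of Proposition 2.* If $u_{\mathcal A(u)}=1$ for some $u$, take $U=u$. Assume that there is no such $u$. Set $\theta=4/(\alpha M)$, $K=\lceil\sqrt M\rceil$, and $s=\lceil50\log M\rceil$.

*A fixed point.* For a probability vector $\nu$, put $v_a=\min\{1,\nu_a/\theta\}$. Round each $v_a$ independently and without bias to an adjacent multiple of $1/M$. Draw independent lists $S_0,\dots,S_{2s}$, each of $K-1$ independent samples from $\nu$. Obtain $U$ from the rounded vector by raising all listed coordinates to $1$. For large $M$ we have $U\in\mathcal U$.

The law of $J=\mathcal A(U)$ depends continuously on $\nu$. By Brouwer's theorem, we may choose $\nu$ equal to this law. If $\nu_a\ge\theta$, then $U_a=1$ always and hence $J\ne a$ always, a contradiction. Thus $\nu_a<\theta$ for every $a$.

*Duality.* For a list $I$ of length $K$, let $u(I)\in\mathcal U$ be $v$ with the listed coordinates raised to $1$. For each such $u$, let $\mathcal U_u$ be the finite set of possible values $U'$ of $U$ with $u_{\mathcal A(U')}=1$. If it is nonempty, the minimax theorem gives a probability vector $w_u$ such that

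$$\min_{\text{laws on }\mathcal U_u}\ \max_a\mathbb E(U'_a-u_a)^2=\min_{U'\in\mathcal U_u}\sum_aw_u(a)(U'_a-u_a)^2. \tag{10}$$

Otherwise choose $w_u$ arbitrarily.

Now let $u=u(S_0,J)$, so that $U\in\mathcal U_u$. Define

$$B_1=\{J\}\cup S_1\cup\dots\cup S_s,\qquad B_2=\{J\}\cup S_{s+1}\cup\dots\cup S_{2s}.$$

Outside $B_1\cup B_2$, the vectors $U$ and $u$ differ by at most $1/M$ in each coordinate. For every outcome, (10) is therefore at most $w_u(B_1)+w_u(B_2)+M^{-2}$. It remains to find one outcome for which this is small.

*Two information bounds.* Write $\mathrm I$ for mutual information, and put $\iota_k=\mathrm I(S_k;\,J,S_0,\dots,S_{k-1})$. Independence of the lists gives $\sum_k\iota_k\le\log M$. Their exchangeability given $J$ makes $\iota_k$ nondecreasing. Hence $\iota_s\le\log M/(s+1)\le1/50$. By Pinsker's inequality, replacing $S_0$ by an independent copy $\tilde S$ changes the law of $(S_0,J,S_1,\dots,S_s)$ by at most $1/10$ in total variation.

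Next, let $I$ consist of $K$ independent samples from $\nu$, and draw $X$ from $w_{u(I)}$. Let $\bar w$ be the law of $X$, and let $\bar w_j$ be its law given that the last entry of $I$ is $j$. The entries are independent and enter symmetrically, so

$$\sum_j\nu_j\,\mathrm{KL}(\bar w_j\,\|\,\bar w)\le\frac{\mathrm I(X;I)}K\le\frac{\log M}K.$$

The inequality $(x-e)_+\le x\log x-x+1$ implies that $\bar w_j(B)\le e\,\bar w(B)+\mathrm{KL}(\bar w_j\|\bar w)$ for every set $B$. Each entry of $B_1$ has law $\nu$, whose atoms are smaller than $\theta$. Consequently,

$$\mathbb E\,w_{u(\tilde S,J)}(B_1)=\mathbb E\,\bar w_J(B_1)\le e(sK+1)\theta+\frac{\log M}K=:q.$$

Markov's inequality and the total variation bound give $\mathbb P[w_u(B_1)>4q]\le0.35$. The same holds for $B_2$. Some outcome therefore makes (10) at most $8q+M^{-2}\le C_\alpha M^{-1/2}\log M$. □

## References

[1] Aaronson, S.: Lower Bounds for Local Search by Quantum Arguments. SIAM Journal on Computing **35**(4) (2006)

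[2] Akhavan, A., Chzhen, E., Pontil, M., Tsybakov, A.B.: Gradient-Free Optimization of Highly Smooth Functions: Improved Analysis and a New Algorithm. Journal of Machine Learning Research **25** (2024)

[3] Ball, K.: An Elementary Introduction to Modern Convex Geometry. In: Flavors of Geometry. Cambridge University Press (1997)

[4] Berahas, A.S., Cao, L., Scheinberg, K.: Global Convergence Rate Analysis of a Generic Line Search Algorithm with Noise. SIAM Journal on Optimization **31**(2) (2021)

[5] Blanchet, J., Cartis, C., Menickelly, M., Scheinberg, K.: Convergence Rate Analysis of a Stochastic Trust-Region Method via Supermartingales. INFORMS Journal on Optimization **1**(2) (2019)

[6] Cao, L., Berahas, A.S., Scheinberg, K.: First- and Second-Order High Probability Complexity Bounds for Trust-Region Methods with Noisy Oracles. Mathematical Programming **207** (2024)

[7] Chase, Z., Moran, S., Yehudayoff, A.: Stability and Replicability in Learning. In: Proceedings of FOCS (2023)

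[8] Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006). (Source for the standard information inequalities used above.)

[9] Chen, R., Menickelly, M., Scheinberg, K.: Stochastic Optimization Using a Trust-Region Method and Random Models. Mathematical Programming **169** (2018)

[10] Conn, A.R., Scheinberg, K., Vicente, L.N.: Introduction to Derivative-Free Optimization. SIAM (2009)

[11] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Preserving Statistical Validity in Adaptive Data Analysis. In: Proceedings of STOC (2015)

[12] Feldman, V., Steinke, T.: Calibrating Noise to Variance in Adaptive Data Analysis. In: Proceedings of COLT (2018)

[13] Goldwasser, S., Impagliazzo, R., Pitassi, T., Santhanam, R.: On the Pseudo-Deterministic Query Complexity of NP Search Problems. In: Proceedings of CCC (2021)

[14] Jin, C., Liu, L.T., Ge, R., Jordan, M.I.: On the Local Minima of the Empirical Risk. In: Advances in Neural Information Processing Systems 31 (2018)

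[15] Larson, J., Billups, S.C.: Stochastic Derivative-Free Optimization Using a Trust Region Framework. Computational Optimization and Applications **64**(3) (2016)

[16] Moré, J.J., Wild, S.M.: Estimating Computational Noise. SIAM Journal on Scientific Computing **33**(3) (2011)

[17] Ou, W., Paudice, A., Wang, X.: Finding Stationary Points in Fixed Dimension: The Optimality of Gradient Descent and the Power of Randomization. Preprint arXiv:2612.42959

[18] Russo, D., Zou, J.: Controlling Bias in Adaptive Data Analysis Using Information Theory. In: Proceedings of AISTATS (2016)

[19] Shashaani, S., Hashemi, F.S., Pasupathy, R.: ASTRO-DF: A Class of Adaptive Sampling Trust-Region Algorithms for Derivative-Free Stochastic Optimization. SIAM Journal on Optimization **28**(4) (2018)

[20] Zhou, H., Liu, C., Suzuki, T.: Gradient Descent is Optimal for Nonconvex Optimization when $d\ge7$. Preprint arXiv:2612.39689 (2026)
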